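\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Pa}{\mathcal{P}}

\begin{document}

\title{Resilient Consensus with Multi-hop Communication:
A Short Proof and a Corrected Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Yuan and Ishii on the multi-hop weighted mean
subsequence reduced (MW-MSR) algorithm. It states that a synchronous
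network with at most $f$ malicious nodes reaches resilient consensus if
and only if its graph is $(f+1,f+1)$-robust with $l$ hops. We prove the
``if'' part with one inequality and a count of nodes, and obtain an
explicit geometric rate. Like the original proof, ours assumes that every
node announces a state in each round. The ``only if'' part holds for one
hop and for unbounded path length, but it is false in general: for each
$l\ge2$ we give a directed counterexample with $f=1$. We replace
robustness by a weaker condition that is necessary and sufficient for all
$f$ and $l$. The same argument covers asynchronous updates with bounded
delays under a stricter graph condition.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{gents} in a network that is open to cyber attacks may
have to agree on a value although some of them report false data. Two
kinds of adversaries are usually distinguished in this resilient
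consensus problem. A Byzantine node may tell each neighbor something
different, whereas a malicious node lies through a broadcast that all of
its neighbors hear alike. Mean subsequence reduced (MSR) algorithms defend
against both by letting each node discard extreme values before it
averages.

Approximate agreement of this kind was studied for complete networks in
\cite{dolev}. For directed graphs with at most $f$ adversaries, tight
conditions were found in \cite{vtl} for the Byzantine model and in
\cite{leblanc} for the malicious model, where the condition is
$(f+1,f+1)$-robustness. Relaying messages allows sparser networks. The
work \cite{su} treated Byzantine nodes with relays of at most $l$ hops,
and \cite{khan} treated binary consensus under local broadcast with
unlimited relays. In \cite{yi}, Yuan and Ishii proposed the multi-hop
weighted MSR (MW-MSR) algorithm for the malicious model. Their main result
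\cite[Theorem 5.1]{yi} states that it achieves resilient consensus under
synchronous updates if and only if the graph is $(f+1,f+1)$-robust with
$l$ hops.\footnote{All statements about \cite{yi} refer to the arXiv
version of January 2022. We have not compared it with the journal
version.}

The earlier convergence proofs follow three lines. For the malicious
model, the proof in \cite{leblanc}, its machine-checked version
\cite{tekriwal}, and its extension in \cite{yi} argue by contradiction
from the limits of the largest and smallest normal states. They need two
small parameters, a waiting time, and a recursively defined sequence of
margins. For the Byzantine model, \cite{vtl} obtains a contraction
directly, after proving through combinatorial lemmas that one part of any
bipartition of the normal nodes propagates to the other. Finally,
\cite{su} rewrites the dynamics as a product of stochastic matrices and
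applies weak ergodicity.

The contributions of this paper are as follows. First, we prove the
``if'' part of the theorem of \cite{yi}, for all $f$ and $l$, without any
of these devices. We scale the normal states to $[-1,1]$ and count those
that lie, at time $k$, within $\alpha^k$ of an endpoint, where $\alpha$ is
a lower bound on the weights. This count drops at every step until one end
has been vacated. As in the proof in \cite{yi}, every node is assumed to
announce a state in each round (Assumption~\ref{as:sync}).

The two ingredients have precedents. Counting the normal nodes near the
two extremes is due to \cite{leblanc}. The margins $\alpha^k$ and the form
of the contraction factor appear in \cite{vtl}; related estimates are used
for leader-follower consensus in \cite{usevitch}, and exponential
convergence of a second-order MSR algorithm is shown in \cite{dibaji}. Our
observation is that each ingredient removes the technical part of the
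proof that the other comes from. With these margins the count needs no
limits, and with the count the margins need no propagation lemma.

Second, we do not prove the ``only if'' part as stated, because it is
false. For every $l\ge2$ we exhibit a directed graph on $2l+5$ nodes that
tolerates one malicious node without being $(2,2)$-robust with $l$ hops.
We prove the equivalence for all $f$ and $l$ with a corrected condition,
called cover-robustness. It agrees with robustness when $l=1$ or when the
path length is unbounded, so in these cases we recover the original
statement in both directions. Third, the same inequality yields the
sufficient condition of \cite{yi} for asynchronous updates with bounded
delays.

Sections II and III describe the model and the algorithm, and Section IV
introduces the graph conditions. Sections V and VI treat synchronous and
asynchronous updates. Section VII examines when robustness is necessary,
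and Section VIII concludes. The only outside result we use is Menger's
theorem, in Section VII-A.

\section{Preliminaries and Problem Formulation}

This section fixes the notation and recalls the setting of \cite{yi}.

\subsection{Network Model}

Let $\G=(\V,\mathcal{E})$ be a finite directed graph, in which an edge
$(j,i)$ means that $i$ hears $j$. A path is a sequence of distinct nodes,
each joined to the next by an edge, or hop. Its first node is the source,
its last node is the destination, and the others are intermediate. Paths
with destination $i$ are \emph{independent} if any two of them share only
$i$. The integers $l\ge1$ and $f\ge0$ are fixed throughout.

\subsection{Multi-hop Communication and Threat Model}

At time $k$, each node $j$ announces a real state $x_j[k]$, which is
relayed along all paths of at most $l$ hops. A message consists of a value
and its path. A node receives at most one message per path, and its own
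state counts as a message on the path with no hops.

An unknown set $\A$ of at most $f$ nodes is \emph{malicious}; this is the
$f$-total model. The other $n_N\ge1$ nodes are \emph{normal}. A malicious
node chooses its own state and the values it relays freely. However, all
of its out-neighbors hear the same transmissions, and it cannot alter the
path of a message. Under synchronous updates we assume the following.

\begin{assumption}\label{as:sync}
If a path of at most $l$ hops from $j$ to a normal node $i$ has no
malicious intermediate node, then it delivers $x_j[k]$ to $i$ at time $k$.
\end{assumption}

The source $j$ may be malicious here. If it stays silent, its neighbors
substitute a common default value, as in \cite{su}. The proof in \cite{yi}
also uses this delivery property, and Remark~\ref{rem:silent} shows that
it cannot be dropped.

\subsection{Resilient Asymptotic Consensus}

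\begin{definition}
The network achieves \emph{resilient asymptotic consensus} if the
following hold for all initial states, all sets $\A$, and all behaviors of
the malicious nodes.
\begin{enumerate}
\item Safety: The normal states stay in a bounded interval determined by
their initial values.
\item Agreement: The normal states converge to a common limit.
\end{enumerate}
\end{definition}

We write $I[k]$ for the smallest interval containing the normal states at
time $k$, and $|I[k]|$ for its length.

\section{Multi-hop Weighted MSR Algorithm}

We now recall the algorithm and record what we need from its trimming
rule, which is based on the message covers of \cite{su}.

\begin{definition}
A set of paths with destination $i$, or of messages on such paths, is
\emph{coverable} if some set of at most $f$ nodes other than $i$ meets
each of the paths.
\end{definition}

The exclusion of $i$ is implicit in \cite{yi}; without it, $\{i\}$ would
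cover everything.

\medskip
\noindent\textbf{Algorithm 1 (MW-MSR).} At time $k$, normal node $i$
proceeds as follows.
\begin{enumerate}
\item It collects its messages.
\item Among the messages with values above $x_i[k]$, it removes a
coverable set of maximum size, subject to the rule that no remaining value
exceeds a removed one. It treats the messages with values below $x_i[k]$
symmetrically.
\item It sets $x_i[k+1]$ to the mean of the values it has kept.
\end{enumerate}
\medskip

In \cite{yi}, step 2 removes all the larger values if their minimum cover
has fewer than $f$ nodes, and otherwise a largest top segment whose
minimum cover has exactly $f$ nodes. This is the same rule, since one more
message enlarges a minimum cover by at most one node.

A node always keeps its own state. Let $1/\alpha$ be the largest number of
messages that any node can receive in one step. Then $0<\alpha\le1$, and
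each kept value has weight at least $\alpha$.

\begin{lemma}\label{lem:trim}
The following hold for normal node $i$ at time $k$, and (a) and (b) also
hold with ``above'' and ``below'' exchanged.
\begin{itemize}
\item[(a)] If a set of messages with values below $x_i[k]$ is not
coverable, then one of them is kept.
\item[(b)] If $\theta\ge x_i[k]$ and the set of messages with values above
$\theta$ is coverable, then all of them are removed.
\item[(c)] If a closed interval contains all values received over paths of
normal nodes, including $x_i[k]$, then it contains all kept values.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The set removed below $x_i[k]$ is coverable, and so are its subsets.
(b) This set is a candidate in step 2, and a candidate that omits one of
its members is a proper subset of it. (c) The messages with values outside
the interval are covered by $\A$, so (b) applies at both endpoints.
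\end{proof}

\section{Robustness with Multi-hop Communication}

For $\mathcal{S},\F\subseteq\V$ and $i\in\mathcal{S}$, let
$\Pa(i,\mathcal{S},\F)$ be the set of paths of at most $l$ hops that start
outside $\mathcal{S}$, end at $i$, and have no intermediate node in $\F$.
We begin with the condition of \cite{yi}.

\begin{definition}\label{def:robust}
The graph $\G$ is \emph{$(r,s)$-robust with $l$ hops} if, for every $\F$
with $|\F|\le f$ and all disjoint nonempty $\V_1,\V_2\subseteq\V$,
\[
\Z_1=\V_1,\quad\text{or}\quad \Z_2=\V_2,\quad\text{or}\quad
|\Z_1|+|\Z_2|\ge s.
\]
Here $\Z_a$ is the set of nodes $i\in\V_a$ for which $\Pa(i,\V_a,\F)$
contains $r$ independent paths. For $s=1$, the graph is called
\emph{$r$-robust with $l$ hops}.
\end{definition}

Our condition asks only for a single node outside $\F$, and it uses covers
in place of independent paths.

\begin{definition}\label{def:cover}
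The graph $\G$ is \emph{cover-robust} if, for every $\F$ with $|\F|\le f$
and all disjoint $\V_1,\V_2\subseteq\V$, neither contained in $\F$, there
are $a\in\{1,2\}$ and $i\in\V_a\setminus\F$ such that $\Pa(i,\V_a,\F)$ is
not coverable.
\end{definition}

\begin{lemma}\label{lem:implies}
If $\G$ is $(f+1,f+1)$-robust with $l$ hops, then it is cover-robust.
\end{lemma}

\begin{proof}
If neither $\V_1$ nor $\V_2$ is contained in $\F$, each alternative in
Definition~\ref{def:robust} gives a node of $\Z_1\cup\Z_2$ outside $\F$.
Its $f+1$ independent paths are not coverable.
\end{proof}

\section{Synchronous Network}

We can now state and prove the main result.

\begin{theorem}\label{thm:sync}
Let the normal nodes of $\G$ run the synchronous MW-MSR algorithm under
the $f$-total malicious model and Assumption~\ref{as:sync}. Resilient
asymptotic consensus is achieved if and only if $\G$ is cover-robust. In
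particular, it is achieved if $\G$ is $(f+1,f+1)$-robust with $l$ hops.
For a cover-robust graph, $I[0]$ is a safety interval and
\begin{equation}\label{eq:rate}
|I[k+n_N-1]|\le\Big(1-\frac{\alpha^{n_N-1}}{2}\Big)|I[k]|,\qquad k\ge0.
\end{equation}
\end{theorem}

\begin{proof}
\emph{(Necessity)} Suppose that $\F,\V_1,\V_2$ violate
Definition~\ref{def:cover}, and take $\A=\F$. Assign $1$ to the nodes of
$\V_1$, $-1$ to those of $\V_2$, and $0$ to the rest. Each normal node
starts from its number, and each malicious node writes its number into
every message that it sends or relays. All values then stay in $[-1,1]$.

Assume that the normal nodes of $\V_1$ have state $1$ at time $k$, and let
$i$ be one of them. A value below $1$ received by $i$ was written by the
last malicious node on its path, or by the source if there is none. That
node is outside $\V_1$, so the part of the path starting there belongs to
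$\Pa(i,\V_1,\F)$. These messages are therefore coverable, and
$x_i[k+1]=1$ by Lemma~\ref{lem:trim}(b). Likewise, the normal nodes of
$\V_2$ stay at $-1$, and agreement fails.

\emph{(Sufficiency)} By Lemma~\ref{lem:trim}(c), the values kept at time
$k$ lie in $I[k]$. Hence $I[k+1]\subseteq I[k]$, which is safety.
Agreement will follow from \eqref{eq:rate}, since the nested intervals
then shrink to a point.

It suffices to prove \eqref{eq:rate} for $k=0$ and $|I[0]|>0$. Shift and
scale all values so that $I[0]=[-1,1]$. For $\sigma=\pm1$ and $k\ge0$,
define the two disjoint sets
\[
\V_\sigma[k]=\{j\in\V:\ \sigma x_j[k]>1-\alpha^k\}.
\]
Suppose that a normal node $i$ keeps, at time $k$, a value $w$ with
$\sigma w\le1-\alpha^k$. As all kept values lie in $[-1,1]$,
\begin{equation}\label{eq:key}
1-\sigma x_i[k+1]\ \ge\ \alpha(1-\sigma w)\ \ge\ \alpha^{k+1},
\end{equation}
that is, $i\notin\V_\sigma[k+1]$. We use this twice.

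\emph{No normal node enters either set.} A normal node
$i\notin\V_\sigma[k]$ keeps $w=x_i[k]$.

\emph{While both sets contain normal nodes, one of these nodes leaves at
every step.} Cover-robustness with $\F=\A$ gives a sign $\sigma$ and a
normal node $i\in\V_\sigma[k]$ such that $\Pa(i,\V_\sigma[k],\A)$ is not
coverable. By Assumption~\ref{as:sync}, these paths deliver values $w$
with $\sigma w\le1-\alpha^k<\sigma x_i[k]$. By Lemma~\ref{lem:trim}(a),
node $i$ keeps one of them.

There are $n_N$ normal nodes, so after $n_N-1$ steps one of the two sets
contains none. Thus $|I[n_N-1]|\le2-\alpha^{n_N-1}$, which is
\eqref{eq:rate}. The claim on robust graphs follows from
Lemma~\ref{lem:implies}.
\end{proof}

The proofs in \cite{leblanc,yi} measure distances from the limits of the
extreme states. Normal states can overshoot these limits, and the small
parameters and the recursion are there to absorb the overshoot. No kept
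value overshoots the endpoints of $I[0]$, so \eqref{eq:key} has no error
term. Moreover, the sets $\V_\sigma[k]$ are read off from the current
states. We never have to determine in advance which end will be vacated,
or in what order, as is done in \cite{vtl}.

\begin{remark}\label{rem:silent}
Without Assumption~\ref{as:sync}, robustness is not sufficient. For $f=1$,
the complete graph on three nodes is $(2,2)$-robust with $l$ hops. If one
node is silent and is simply ignored, each of the other two discards the
value of its partner forever. This variant of the model is covered by the
next section with $\tau=0$.
\end{remark}

\section{Asynchronous Network}

We next allow delays of at most $\tau\ge0$ steps and drop
Assumption~\ref{as:sync}. Each normal node runs Algorithm 1 at least once
in any $\tau+1$ consecutive steps, and holds its state otherwise. In an
update at time $k$, it uses its own current state, and each path of at
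most $l$ hops from another node $j$ that consists of normal nodes supplies
a value $x_j[s]$ with $k-\tau\le s\le k$. The remaining paths may supply
arbitrary values or none, and missing messages are ignored. The states at
times $-\tau,\dots,0$ are given. Let $I_\tau[k]$ be the smallest interval
containing the normal states at times $k-\tau,\dots,k$.

Malicious sources can no longer be relied on to deliver a value, which
leads to Condition NC of \cite{su}. In our notation it reads as follows.

\begin{definition}\label{def:strict}
The graph $\G$ is \emph{strictly cover-robust} if, for every $\F$ with
$|\F|\le f$ and all disjoint nonempty $\V_1,\V_2\subseteq\V\setminus\F$,
there are $a\in\{1,2\}$ and $i\in\V_a$ such that the set of paths in
$\Pa(i,\V_a,\F)$ with source outside $\F$ is not coverable.
\end{definition}

Applying this to the sets $\V_a\setminus\F$ shows that a strictly
cover-robust graph is cover-robust.

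\begin{theorem}\label{thm:async}
In the asynchronous model above, with at most $f$ malicious nodes, the
MW-MSR algorithm achieves resilient asymptotic consensus if and only if
$\G$ is strictly cover-robust. In particular, it does so if $\G$ is
$(2f+1)$-robust with $l$ hops. The safety interval is $I_\tau[0]$.
\end{theorem}

The proof is given in the Appendix. The second claim is the sufficiency
part of \cite[Theorem 6.1]{yi}. Sufficiency of the analogue of
Definition~\ref{def:strict} with independent paths was shown in
\cite{yi2}.

\section{Discussions on the Necessity of Robustness}

Both Theorems 5.1 and 6.1 of \cite{yi} assert that $(f+1,f+1)$-robustness
with $l$ hops is necessary. We confirm this in the two extreme cases and
then show that it fails in general.

\subsection{One Hop and Unbounded Path Length}

Let $l^*$ be the number of hops of a longest path in $\G$. We use Menger's
theorem \cite{bjg} in the following form. In a directed graph, the maximum
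number of independent paths from a node set to a node $i$ outside it
equals the minimum size of a set of nodes other than $i$ that meets all
such paths. For paths of bounded length this equality can fail
\cite{lovasz}.

\begin{proposition}\label{prop:agree}
If $l=1$ or $l\ge l^*$, then every cover-robust graph is
$(f+1,f+1)$-robust with $l$ hops.
\end{proposition}

\begin{proof}
Suppose that $\F,\V_1,\V_2$ violate Definition~\ref{def:robust} with
$r=s=f+1$. We find a violation of Definition~\ref{def:cover}.

For $l=1$, the set $\Pa(i,\V_a,\F)$ does not depend on $\F$, and it is
coverable exactly when $i\notin\Z_a$. So we may replace $\F$ by
$\Z_1\cup\Z_2$, which has at most $f$ nodes and contains neither $\V_1$
nor $\V_2$.

For $l\ge l^*$, pick $i_a\in\V_a\setminus\Z_a$ for $a=1,2$. Any path into
$i_a$ from outside $\V_a$ can be shortened until its intermediate nodes
lie in $\V_a\setminus\{i_a\}$. Hence deleting $i_1,i_2$ from $\F$ does not
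put $i_a$ into $\Z_a$, and we may assume $i_1,i_2\notin\F$. Let $\G'$ be
$\G$ without the edges entering $\F$. Menger's theorem in $\G'$ gives a
set $\T_a\not\ni i_a$ of at most $f$ nodes that meets all paths of
$\Pa(i_a,\V_a,\F)$. Let $\W_a$ be the set of nodes that reach $i_a$ in
$\G'-\T_a$. Then $i_a\in\W_a\subseteq\V_a\setminus\T_a$. For
$j\in\W_a\setminus\F$, each path of $\Pa(j,\W_a,\F)$ lies in $\G'$. It
must meet $\T_a$, since otherwise its source would belong to $\W_a$. Thus
$\F,\W_1,\W_2$ violate Definition~\ref{def:cover}.
\end{proof}

The case $l=1$ is the argument of \cite{leblanc}, and the case $l\ge l^*$
is close to the equivalence of conditions NC and SC in \cite{khan}.
Together with Theorems~\ref{thm:sync} and \ref{thm:async},
Proposition~\ref{prop:agree} proves both necessity claims of \cite{yi} for
these values of $l$.

\subsection{A Counterexample for Bounded Path Length}

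Let $f=1$ and $l\ge2$. The graph $\G_l$ consists of a core
$\K=\{c_1,c_2,c_3,c_4\}$, a chain $y_0,\dots,y_{2l-1}$, and a hub $v$. We
extend the chain by writing $y_{2l}$ for $c_2$. Each node has three
in-neighbors:
\begin{center}
\begin{tabular}{ll}
\toprule
Node & In-neighbors\\
\midrule
$c_1,\dots,c_4$ & the other three core nodes\\
$y_0$ & $c_1,\ c_2,\ c_3$\\
$y_j$, $1\le j\le2l-1$ & $y_{j-1},\ y_{j+1},\ v$\\
$v$ & $c_1,\ y_{l-1},\ y_l$\\
\bottomrule
\end{tabular}
\end{center}

\begin{proposition}\label{prop:counter}
For $f=1$ and $l\ge2$, the graph $\G_l$ is not $(2,2)$-robust with $l$
hops, but it is strictly cover-robust. Hence the MW-MSR algorithm achieves
resilient asymptotic consensus on $\G_l$ in both the synchronous and the
asynchronous model.
\end{proposition}

\begin{proof}
\emph{(Not robust)} Take $\F=\{v\}$, $\V_1=\V\setminus\K$, and $\V_2=\K$.
No edge enters $\K$, so $\Z_2=\emptyset$. Let $1\le j\le2l-1$. A path from
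$\K$ to $y_j$ that avoids $v$ runs along the chain from one end. It has at
least $j+1$ hops if it arrives through $y_{j-1}$, and at least $2l-j$ hops
if it arrives through $y_{j+1}$. Two independent paths would need both
directions, and these bounds sum to $2l+1$. Hence $y_j\notin\Z_1$. By the
same bounds, such paths to $y_{l-1}$ and $y_l$ have at least $l$ hops. So
all paths of $\Pa(v,\V_1,\F)$ arrive through $c_1$, and $v\notin\Z_1$.
Thus $\Z_1\subseteq\{y_0\}$, and all three alternatives in
Definition~\ref{def:robust} fail.

\emph{(Strictly cover-robust)} Suppose that $\F,\V_1,\V_2$ violate
Definition~\ref{def:strict}. If both $\V_1$ and $\V_2$ meet $\K$, then one
of them misses two nodes of $\K\setminus\F$, because
$|\K\setminus\F|\ge3$. A core node of that set has these two as
in-neighbors, a contradiction. So we may assume $\V_1\cap\K=\emptyset$.

Call a node \emph{clear} if it is outside $\V_1\cup\F$. Since two
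independent paths are not coverable, a node outside $\F$ is clear whenever
it has two independent paths of at most $l$ hops in $\G_l-\F$ from clear
nodes. The core nodes outside $\F$ are clear, and therefore so is $y_0$
unless it is in $\F$.

If $\F=\{v\}$ or $\F=\{c_1\}$, then $y_0$ and $y_{2l}$ are clear. So is
$y_l$, which is $l$ hops from each. Every other chain node lies between
two of these three nodes, within $l$ hops of both, and is clear as well.

For any other $\F$, the path $(c_1,v,y_j)$ avoids $\F$ whenever
$y_j\notin\F$ and $1\le j\le2l-1$. Such a node $y_j$ is thus clear as soon
as $y_{j-1}$ or $y_{j+1}$ is. Each piece of the chain $y_0,\dots,y_{2l}$
left after deleting $\F$ contains one of its ends, so again all chain
nodes outside $\F$ are clear.

In both cases $v$ has two clear in-neighbors, so it is clear unless it is
in $\F$. Hence $\V_1$ is empty, a contradiction. The last claim follows
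from Theorems~\ref{thm:sync} and \ref{thm:async}.
\end{proof}

The example locates the gap in the necessity proof of \cite{yi}. That
proof makes the nodes of $\Z_1\cup\Z_2$ malicious, although these sets
were computed with the relays in $\F$ disabled. Here only $y_0$ becomes
malicious, and the hub $v$ relays faithfully. Node $y_{2l-1}$ then hears
the core both directly from $c_2$ and along $(c_1,v,y_{2l-1})$, and it
cannot discard both values.

\section{Conclusion}

For the synchronous MW-MSR algorithm, with every node announcing a state
in each round, we have derived convergence on robust graphs from a single
inequality and a count of nodes. The argument gives a geometric rate and
extends to bounded delays. Robustness with $l$ hops is not necessary in
general, and the exact synchronous condition is cover-robustness. Our
counterexamples are directed, and we have not determined whether the two
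conditions agree on undirected graphs.

\appendix[Proof of Theorem~\ref{thm:async}]

\begin{proof}
\emph{(Necessity)} Suppose that $\F,\V_1,\V_2$ violate
Definition~\ref{def:strict}. Let the nodes of $\A=\F$ send and relay
nothing. At times $-\tau,\dots,0$, give state $1$ to $\V_1$, state $-1$ to
$\V_2$, and state $0$ to the other normal nodes. As long as $\V_1$ stays
at $1$, its nodes receive values below $1$ only over paths that avoid $\F$
and start outside $\V_1$. These values are removed by
Lemma~\ref{lem:trim}(b). So $\V_1$ stays at $1$, and likewise $\V_2$ stays
at $-1$.

\emph{(Sufficiency)} By Lemma~\ref{lem:trim}(c), the values kept at time
$k$ lie in $I_\tau[k]$, so these intervals are nested. Unless $I_\tau[0]$
is a point, normalize it to $[-1,1]$. Define $\V_\sigma[k]$ for $k\ge0$ as
in Section V, but with normal nodes only. Inequality \eqref{eq:key}
applies to every update, and the threshold $1-\alpha^k$ is nondecreasing.
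Hence $\V_\sigma[k+1]\subseteq\V_\sigma[k]$.

Suppose that both sets are nonempty at time $k$. Take $i\in\V_\sigma[k]$
from Definition~\ref{def:strict} with $\F=\A$, and let
$t\in[k+\tau,k+2\tau]$ be an update time of $i$. Each path in the
non-coverable set then supplies a value $x_j[s]$ with $k\le s\le t$ and
$j\notin\V_\sigma[k]\supseteq\V_\sigma[s]$. Thus
$\sigma x_j[s]\le1-\alpha^s\le1-\alpha^t$. If $i$ is still in
$\V_\sigma[t]$, it keeps one of these values by Lemma~\ref{lem:trim}(a),
and leaves by \eqref{eq:key}.

A node therefore leaves every $2\tau+1$ steps until one set is empty. With
$T=(n_N-1)(2\tau+1)+\tau$, that set is empty at times $T-\tau,\dots,T$,
which gives $|I_\tau[T]|\le(1-\alpha^T/2)\,|I_\tau[0]|$. Repeating the
argument from time $T$ onward proves agreement.

Finally, let $\G$ be $(2f+1)$-robust with $l$ hops, and let
$\F,\V_1,\V_2$ be as in Definition~\ref{def:strict}. For some $a$ and
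$i\in\V_a$, the set $\Pa(i,\V_a,\F)$ contains $2f+1$ independent paths. At
most $f$ of them start in $\F$, and the remaining $f+1$ or more are not
coverable. So $\G$ is strictly cover-robust.
\end{proof}

\end{document}
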